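\documentclass[12pt,reqno]{amsart}
\usepackage[left=3cm,top=2cm,right=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\al}{al}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}

\begin{document}

\title[How many communities can spectral clustering recover?]{How Many Communities Can Higher-Order Spectral Clustering Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg recover a fixed number $k$ of communities in the dense soft geometric block model by applying $k$-means to the $k-1$ eigenvectors whose eigenvalues are closest to a prescribed target. We fix the connectivity functions, let $k$ grow with the number $n$ of vertices, and show that the worst-case limit of this algorithm is $k=n^{1/3+o(1)}$. For every exponent strictly between $1/3$ and $1/2$, we construct a model on the circle with a transition at that exponent. Below it the algorithm labels almost every vertex correctly. Slightly above it the algorithm labels almost every vertex incorrectly, even if $k$-means is solved exactly. Conversely, under one of the original non-resonance conditions, the algorithm is weakly consistent in every model when $k\le n^{1/3-\delta}$ and $k$ avoids a set of integers of density zero. For the hard geometric block model this range extends to $k\le n^{1-\delta}$. The proofs use no gap in the spectrum.
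\end{abstract}

\maketitle

\section{Introduction and Main Results}

Large networks tend to contain many groups, so it matters how many groups a clustering method can separate. For the stochastic block model (SBM), this question is well studied. Rohe, Chatterjee and Yu~\cite{RCY} analyzed spectral clustering with a growing number $k$ of communities. The bounds of Lei and Rinaldo~\cite{LR} give weak consistency for $k=o(\sqrt n)$ in a dense graph with $n$ vertices and homogeneous communities.

When edges also depend on hidden positions, as in the geometric block model (GBM) of Galhotra, Mazumdar, Pal and Saha~\cite{GMPS}, the leading eigenvectors may describe the positions instead of the communities. Building on Bordenave's work on Euclidean random matrices~\cite{Bor}, Avrachenkov, Bobu and Dreveton~\cite{ABD} located an informative eigenvector inside the spectrum for $k=2$. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended the method to every fixed $k$. Later, Avrachenkov, Sibemberg and Van Werde~\cite{ASV} treated general latent spaces and poorly separated eigenvalues by density-based clustering, again for fixed $k$.

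We determine how far the algorithm of~\cite{AAHMS} extends to growing $k$. In the worst case it stops at $k=n^{1/3+o(1)}$, well before the limit known for the SBM.

\subsection{Soft Geometric Block Model}
Let $\T^d=\mathbb R^d/\mathbb Z^d$, and let $F_{in},F_{out}\colon\T^d\to[0,1]$ be even measurable functions with integrals $\mu_{in}>\mu_{out}>0$. This includes the functions of the $\ell_\infty$-distance used in~\cite{AAHMS}, and on the circle the two classes coincide. An assignment $\sigma\colon[n]\to[k]$ defines communities $B_1,\dots,B_k$, each of size $m=n/k$. The positions $X_1,\dots,X_n$ are independent and uniform on $\T^d$.

In the soft geometric block model (SGBM), edges are independent given the positions. The pair $\{i,j\}$ is an edge with probability $F_{in}(X_i-X_j)$ if $\sigma_i=\sigma_j$, and with probability $F_{out}(X_i-X_j)$ otherwise. In the GBM, these functions are the indicators of $\ell_\infty$-balls with radii $0<r_{out}<r_{in}\le1/2$. We write $A$ for the adjacency matrix. The loss $\ell(\sigma,\hat\sigma)$ of an estimator is the fraction of misclassified vertices, minimized over permutations of the labels.

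\medskip
\noindent\textbf{Algorithm 1} (higher-order spectral clustering~\cite{AAHMS}).
\begin{enumerate}
\item Select the $k-1$ eigenvalues of $A$ nearest to $\lambda_*=m(\mu_{in}-\mu_{out})$.
\item Form $V\in\mathbb R^{n\times(k-1)}$ from corresponding orthonormal eigenvectors.
\item Return the labelling $\hat\sigma$ obtained by applying $k$-means to the rows of $V$.
\end{enumerate}

\begin{theorem}[\cite{AAHMS}, informal]\label{thm:old}
For fixed $k$, and under conditions on the Fourier series of $F_{in}$ and $F_{out}$, the loss of Algorithm~1 tends to zero. A further majority vote recovers $\sigma$ exactly.
\end{theorem}

The proof in~\cite{AAHMS} isolates the selected eigenvalues by a gap $\epsilon n$. The Davis--Kahan theorem then bounds the error in $V$ by a multiple of $\epsilon^{-1}\sqrt{k^5\log n/n}$. As $k$ grows, $\lambda_*/n$ approaches zero, where the geometric eigenvalues accumulate, and $\epsilon$ is no longer under control. Our results are as follows. Formal statements are in Section~\ref{sec:statement}.

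\begin{theorem}[informal]\label{thm:informal}
Let $k\to\infty$, with the connectivity functions fixed.
\begin{itemize}
\item[(a)] For each $\gamma\in(2,3)$, there is a model on the circle that satisfies the conditions of Theorem~\ref{thm:old} for every $k$, and in which Algorithm~1 with exact $k$-means has loss tending to $1$ whenever $n=k^{\gamma+o(1)}$.
\item[(b)] For each $\gamma>3$ and every model satisfying condition~\eqref{eq:iii} below, the loss tends to $0$ when $n\ge k^\gamma$ and $k$ lies in a certain set of density one.
\item[(c)] For the GBM, part~(b) holds for each $\gamma>1$. On the circle, no value of $k$ has to be excluded.
\end{itemize}
\end{theorem}

\begin{example}
\normalfont
The mechanism behind (a) is as follows. Suppose that the Fourier coefficients of $F_{out}$ have size $|z|^{-2/3}$. Then the order of magnitude $n/k$ of $\lambda_*$ is shared by about $k^{3/2}$ geometric eigenvalues. The randomness of the edges moves the community eigenvalues upwards from $\lambda_*$ by an amount of order $k$. For fixed $k$ this is invisible. For growing $k$, about $k^{7/2}/n$ geometric eigenvalues end up closer to $\lambda_*$ than the community eigenvalues. They fill all $k-1$ places once $k$ exceeds $n^{2/5}$.
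\end{example}

The proof has three steps. First, we compare $A$ with its limiting operator in windows that may contain many eigenvalues and may be much narrower than the norm of the noise. Second, we count the geometric eigenvalues in such a window. For the positive result, $o(k)$ of them are harmless, and for most $k$ there are no more than that. Third, we analyze $k$-means. For the negative result, an exchange argument improves any partition that agrees with $\sigma$ on a positive fraction of the vertices.

Several ingredients come from earlier work. The displacement of large eigenvalues by independent noise goes back to F\"uredi and Koml\'os~\cite{FK}; see also~\cite{BN}. Weighting a perturbation by the distance to the target is the idea behind the relative bounds of Jirak and Wahl~\cite{JW}, and we use it in the classical Birman--Schwinger form. We truncate the kernel as Koltchinskii and Gin\'e~\cite{KG} do. We bound the remainder by decoupling and by Rudelson's argument~\cite{Rud}; a similar combination is applied to kernel matrices in~\cite{KRM}. The construction uses the Rudin--Shapiro signs~\cite{Rudin}.

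Sections~\ref{sec:spectrum}, \ref{sec:eigenspace} and~\ref{sec:kmeans} carry out the three steps. Section~\ref{sec:final} lists open problems, and the appendix collects the probabilistic tools.

\section{Statement of the main results}\label{sec:statement}

Put $H=F_{in}-F_{out}$ and $\Delta=\mu_{in}-\mu_{out}$. For $z\in\mathbb Z^d$, let
\[
f_z=\int_{\T^d}F_{out}(x)e^{-2\pi\mathrm i\langle z,x\rangle}dx,\qquad
h_z=\int_{\T^d}H(x)e^{-2\pi\mathrm i\langle z,x\rangle}dx .
\]
These numbers are real and even in $z$. The hypotheses of~\cite[Theorems 2.1 and 2.2]{AAHMS} are that $F_{in}$ and $F_{out}$ equal their Fourier series at the origin, and that
\begin{align}
kf_z+h_z&\ne\Delta\quad\text{for all }z,\label{eq:ii}\\
h_z&\neq\Delta\quad\text{for all }z\ne0.\label{eq:iii}
\end{align}
Condition~\eqref{eq:iii} does not involve $k$, and it holds whenever $F_{in}\ge F_{out}$. Since $h_z\to0$, it implies that $g:=\inf_{z\ne0}|h_z-\Delta|$ is positive. For $p\in(1,2]$, we say that the model is \emph{of class $p$} if
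\[
\sum_{z\in\mathbb Z^d}\bigl(|f_z|^p+|h_z|^p\bigr)<\infty .
\]
By Parseval's identity, every model is of class $2$.

Let the columns of $U\in\mathbb R^{n\times(k-1)}$ be an orthonormal basis of the vectors that are constant on each community and have sum zero. The \emph{alignment} of $V$ is
\[
\al(V)=\frac{\norm{U^TV}_F^2}{k-1}\in[0,1].
\]
For a partition $\mathcal C$ of $[n]$ into at most $k$ parts, let $P_{\mathcal C}$ be the orthogonal projection onto the vectors that are constant on each part. Its $k$-means cost is
\begin{equation}\label{eq:cost}
\cost(\mathcal C)=\norm{V-P_{\mathcal C}V}_F^2=k-1-\tr(P_{\mathcal C}VV^T).
\end{equation}
As in~\cite{AAHMS}, we allow approximate solutions. An \emph{$\epsilon$-output} of Algorithm~1 is a labelling whose cost is at most $1+\epsilon$ times the minimum. Ties between eigenvalues may be broken arbitrarily.

All limits are along sequences of pairs $(k,n)$ with $k\to\infty$ and $k\mid n$. Random quantities converge in probability, and a.a.s.\ means with probability tending to one. We call Algorithm~1 \emph{weakly consistent} if, for every fixed $\epsilon\ge0$, the largest loss of an $\epsilon$-output tends to $0$.

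\begin{theorem}\label{thm:positive}
Consider an SGBM of class $p\in(1,2]$ that satisfies~\eqref{eq:iii}. Let $\gamma_p=2p-1$ if $F_{in}$ and $F_{out}$ take only the values $0$ and $1$, and let $\gamma_p=1+p$ otherwise. There is a set $\mathcal K\subset\mathbb N$ of natural density one with the following property. If $\gamma>\gamma_p$ is fixed, $k\in\mathcal K$ and $n\ge k^\gamma$, then $\al(V)\to1$ and Algorithm~1 is weakly consistent.
\end{theorem}

Neither~\eqref{eq:ii} nor convergence of the Fourier series is assumed. For large $k$, this gives a partial answer to the first question in~\cite[Section 6]{AAHMS}, which asks what happens when~\eqref{eq:ii} fails.

\begin{corollary}\label{cor:gbm}
For every GBM and every fixed $\gamma>1$, Algorithm~1 is weakly consistent when $n\ge k^\gamma$ and $k$ lies in a set of density one. If $d=1$, this set may be taken to be $\mathbb N$.
\end{corollary}

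We now give the construction. By~\cite{Rudin}, there are signs $\varepsilon_j\in\{-1,1\}$ such that $|\sum_{j=1}^N\varepsilon_je^{\mathrm ijx}|\le5\sqrt N$ for all $N$ and $x$. Put $\eta_{2j-1}=\varepsilon_j$ and $\eta_{2j}=-\varepsilon_j$, so that $|\sum_{z=1}^N\eta_ze^{\mathrm izx}|\le11\sqrt N$. Given $\theta\in(2,3)$, let $\alpha=1/(\theta-1)$ and define
\begin{equation}\label{eq:model}
F_{out}(x)=\frac14+2a\sum_{z\ge1}\eta_z z^{-\alpha}\cos(2\pi zx),\qquad F_{in}(x)=F_{out}(x)+\frac12 .
\end{equation}
Since $\alpha>1/2$, summation by parts shows that the series converges uniformly. Fix $a>0$ so small that $1/8\le F_{out}\le3/8$, and different from the countably many numbers $z^\alpha/(2k)$ with $z,k\in\mathbb N$.

The functions in~\eqref{eq:model} are continuous and equal their Fourier series. They satisfy~\eqref{eq:ii} and~\eqref{eq:iii} for every $k$, with $g=\Delta=1/2$. The model is of class $p$ for every $p\in(\theta-1,2]$. Set
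\begin{equation}\label{eq:shift}
\nu=\int_{\T^1}F_{out}(x)\bigl(1-F_{out}(x)\bigr)dx>0,\qquad s_*=\frac{n\nu}{\lambda_*}=2\nu k .
\end{equation}

\begin{theorem}\label{thm:negative}
Fix $\theta\in(2,3)$, put $\delta_\theta=\min\{\theta-2,3-\theta\}/11$, and consider the model~\eqref{eq:model}. Let $\gamma$ be fixed and $n=k^{\gamma+o(1)}$.
\begin{itemize}
\item[(a)] If $\gamma>\theta$, then $\al(V)\to1$ and Algorithm~1 is weakly consistent.
\item[(b)] If $2<\gamma<\theta$, then $\al(V)\to0$.
\item[(c)] If $\theta-\delta_\theta<\gamma<\theta$, then for every $\delta>0$ there is $\epsilon>0$ such that a.a.s.\ every $\epsilon$-output has loss at least $1-\delta$. In particular, with exact $k$-means the loss tends to $1$.
\item[(d)] In the range of part~(c), the algorithm becomes weakly consistent if its target $\lambda_*$ is replaced by $\lambda_*+s_*$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:negative} has no exceptional values of $k$. It shows that the exponent $1+p$ in Theorem~\ref{thm:positive} is optimal for every $p\in(1,2]$. Indeed, given $\gamma\in(2,1+p)$, choose $\theta\in(\gamma,1+p)$ so close to $\gamma$ that part~(c) applies. The case $p=2$ gives parts (a) and (b) of Theorem~\ref{thm:informal}.

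Part~(b) also limits the eigenspace estimate of~\cite[Theorem 2.4]{AAHMS}. It implies that $\norm{VQ-U}_F^2=(2+o(1))k$ for all orthogonal matrices $Q$, as if the two subspaces were orthogonal.

\section{The spectrum of the SGBM near the target}\label{sec:spectrum}

From now on, $\norm{\cdot}$ is the Euclidean or operator norm, and $C$ denotes constants that do not depend on $k$ or $n$. We begin with a deterministic statement.

\begin{lemma}\label{lem:det}
Let $A=\Phi T\Phi^*+R$, where $R$ is Hermitian, $\Phi$ has columns $\varphi_j$, and $T=\diag(t_j)$ is real and invertible. Let $\lambda_0\ge8w>0$, $s\ge0$ and $0<\rho\le1/10$. Define
\begin{equation}\label{eq:weights}
\omega_j=\frac{|t_j|}{|t_j-\lambda_0|+w},\qquad\Omega=\diag(\omega_j),\qquad\Psi=\Phi\Omega^{1/2},\qquad\Lambda=\frac{\lambda_0}{w}.
\end{equation}
Suppose that $\norm R\le\rho\lambda_0$, that $\norm{\Psi^*\Psi-\Omega}\le\rho^2$, and that
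\begin{equation}\label{eq:key}
\bigl\|x\,\Psi^*\bigl((x+s)I-R\bigr)^{-1}\Psi-\Omega\bigr\|\le\rho^2\quad\text{whenever }|x-\lambda_0|\le w.
\end{equation}
Then the following hold for $\rho<u\le1$.
\begin{itemize}
\item[(a)] At least $\#\{j:|t_j-\lambda_0|<(u-\rho)w\}$ eigenvalues of $A$ lie within $uw$ of $\lambda_0+s$.
\item[(b)] A unit eigenvector whose eigenvalue lies within $uw$ of $\lambda_0+s$ is at distance at most $10\rho$ from the span of $\{\varphi_j:|t_j-\lambda_0|\le(u+\rho)w\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|x-\lambda_0|\le w$ and $y=x+s$. Then $y\ge7\lambda_0/8>\norm R$. Put $M=\Phi^*(yI-R)^{-1}\Phi-T^{-1}$. By~\eqref{eq:key},
\begin{equation}\label{eq:kappa}
x\,\Omega^{1/2}M\Omega^{1/2}=\diag(\kappa_j)+\mathcal E,\qquad
\kappa_j=\frac{\sign(t_j)(t_j-x)}{|t_j-\lambda_0|+w},\qquad\norm{\mathcal E}\le\rho^2 .
\end{equation}
Call $j$ \emph{far} if $|t_j-x|>\rho w$. The denominator of $\kappa_j$ is at most $|t_j-x|+2w$, so far indices have $|\kappa_j|\ge\rho/3>\rho^2$. Indices with $t_j<0$ are far and have $\kappa_j>0$.

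(a) Write $n_+$ for the number of positive eigenvalues. The inertia of a Hermitian matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement. Applying this to both diagonal blocks of
\[
\begin{pmatrix}R-yI&\Phi\\ \Phi^*&-T^{-1}\end{pmatrix}
\]
gives $n_+(A-yI)+\#\{j:t_j<0\}=n_+(M)$. By~\eqref{eq:kappa} and Weyl's inequality,
\[
\#\{j:t_j>x+\rho w\}\le n_+(A-yI)\le\#\{j:t_j\ge x-\rho w\}.
\]
Subtract the upper bound at $x=\lambda_0+uw$ from the lower bound at $x=\lambda_0-uw$.

(b) Let $Av=yv$ with $\norm v=1$ and $|x-\lambda_0|\le uw$. Put $\zeta=\Omega^{-1/2}T\Phi^*v$. Then $(yI-R)v=\Psi\zeta$, and hence $M\Omega^{1/2}\zeta=0$. Let $\zeta'$ be the restriction of $\zeta$ to the far indices. By~\eqref{eq:kappa}, $\norm{\zeta'}\le3\rho\norm\zeta$.

All weights satisfy $\omega_j\le\Lambda$. Moreover,
\begin{equation}\label{eq:near}
\omega_j\ge\Lambda/4\quad\text{if }|t_j-\lambda_0|\le2w,
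\end{equation}
which covers every index that is not far. Therefore
\[
\norm{\Psi\zeta}^2\ge\Bigl(\frac\Lambda4(1-9\rho^2)-\rho^2\Bigr)\norm\zeta^2\ge\frac\Lambda5\norm\zeta^2,
\qquad
\norm{\Psi\zeta'}^2\le9\rho^2(\Lambda+\rho^2)\norm\zeta^2 .
\]
It follows that $\norm{\Psi\zeta'}\le7\rho\norm{\Psi\zeta}\le7\rho(y+\norm R)\le8\rho y$. The vector $\Psi(\zeta-\zeta')/y$ lies in the required span. It differs from $v$ by $(\Psi\zeta'+Rv)/y$, which has norm at most $10\rho$.
\end{proof}

We now put the adjacency matrix in this form. A \emph{mode} is a pair $(z,q)$ with $z\in\mathbb Z^d$ and $0\le q<k$. Its vector and its value are
\[
\varphi_{z,q}(i)=\frac1{\sqrt n}e^{2\pi\mathrm i(\langle z,X_i\rangle+q\sigma_i/k)},\qquad
t_{z,q}=\begin{cases}nf_z+mh_z,&q=0,\\ mh_z,&q\ne0.\end{cases}
\]
The numbers $t_{z,q}/n$ form the limiting spectrum found in~\cite[Theorem 2.1]{AAHMS}. We call the modes $(z,0)$ \emph{geometric}. The $k-1$ \emph{community modes} $(0,q)$, $q\ne0$, have value $\lambda_*$, and their vectors have the same complex span as the columns of $U$. All remaining modes have values at distance at least $gm$ from $\lambda_*$.

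Assume that the model is of class $p$. For $0<\tau<1$, define
\[
Z=\{0\}\cup\{z:|f_z|>\tau/k\text{ or }|h_z|>\tau\},\qquad b=\frac{k^{p-1}}{\tau m}.
\]
Summability and H\"older's inequality give
\begin{equation}\label{eq:sums}
|Z|\le C(k/\tau)^p,\qquad\sum_{z\in Z}(|f_z|+|h_z|)\le Cmb,\qquad
n\sum_{z\notin Z}f_z^2+m\sum_{z\notin Z}h_z^2\le Cm^2b .
\end{equation}
For the last bound we used $f_z^2\le k^{p-2}|f_z|^p$ outside $Z$.

Let $\Phi$ and $T$ consist of the modes with $z\in Z$ and nonzero value. Let $F^>$ and $H^>$ be obtained from $F_{out}$ and $H$ by subtracting their Fourier terms with $z\in Z$, and put $G_{ij}=F^>+\mathbf 1\{\sigma_i=\sigma_j\}H^>$. Then
\begin{equation}\label{eq:decomp}
A=\Phi T\Phi^*+R,\qquad R=S+W,\qquad W=A-\E[A\mid X],
\end{equation}
where $S_{ij}=G_{ij}(X_i-X_j)$ for $i\ne j$ and $S_{ii}=-\sum_{z\in Z}(f_z+h_z)$. If both connectivity functions take only the values $0$ and $1$, then $W=0$.

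For a random variable $Y\ge0$ and a deterministic $y>0$, write $Y\prec y$ if $(\E Y^r)^{1/r}=O(n^\delta y)$ for all fixed $r\ge1$ and $\delta>0$. This relation is preserved by sums, by products, and by maxima over $n$ variables that satisfy it uniformly. It implies that a.a.s.\ $Y\le n^\delta y$ for every fixed $\delta>0$.

\begin{lemma}\label{lem:random}
Consider an SGBM of class $p$ satisfying~\eqref{eq:iii}, with the notation of~\eqref{eq:weights} and~\eqref{eq:decomp}. Suppose that $\lambda_0=(1+o(1))\lambda_*$, that $8\le\Lambda\le k^{p-1}$, that $\xi:=\sqrt{b\Lambda}\le1$, and that
\begin{equation}\label{eq:harmonic}
\sum_{z:\,|t_{z,0}-\lambda_0|\le gm/4}\frac{m}{|t_{z,0}-\lambda_0|+w}=O(k^p\log^2k).
\end{equation}
Then
\begin{gather*}
\norm\Psi\prec\sqrt\Lambda,\qquad\norm{\Psi^*\Psi-\Omega}\prec\xi,\qquad\norm W\prec\sqrt n,\qquad\norm{\Psi^*W\Psi}\prec\xi\sqrt n,\\
\norm S\prec(\tau+\xi)m,\qquad\norm{S\Psi}\prec\xi m,\qquad\norm{\Psi^*S\Psi}\prec\xi m .
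\end{gather*}
\end{lemma}

\begin{proof}
\emph{The matrix $\Psi$.} Let $\psi_i^*$ be its $i$-th row, which depends only on $X_i$. Its squared norm is the deterministic number $b_0=n^{-1}\sum_j\omega_j$. We split this sum into three parts. Modes with $|t_j-\lambda_0|>gm/4$ contribute at most $4\sum_j|t_j|/(gmn)\le Cb$, by~\eqref{eq:sums}. Community modes contribute at most $\Lambda/m\le b$. The other modes are geometric, and contribute $O(b\log^2k)$ by~\eqref{eq:harmonic}. Hence $\norm{\psi_i}\prec\sqrt b$.

The communities have equal sizes, so $\E\Phi^*\Phi=I$ and $\E\Psi^*\Psi=\Omega$. Lemma~\ref{lem:rud} now gives the first two estimates.

\emph{The matrix $W$.} Given $X$, the entries $W_{ij}$ with $i<j$ are independent, centered and bounded by $1$. We have $\Psi^*W\Psi=\sum_{i<j}W_{ij}(\psi_i\psi_j^*+\psi_j\psi_i^*)$ and
\[
\sum_{i<j}(\psi_i\psi_j^*+\psi_j\psi_i^*)^2\preceq2nb_0\,\Psi^*\Psi .
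\]
Symmetrization and~\eqref{eq:nck}, applied in the span of the $\psi_i$, give $\norm{\Psi^*W\Psi}\prec\sqrt{nb\Lambda}$. The same argument with the identity in place of $\Psi$ gives $\norm W\prec\sqrt n$.

\emph{The matrix $S$.} Its diagonal is a scalar matrix of norm at most $Cmb$. This satisfies the three required bounds, since $b\Lambda=\xi^2\le\xi$. For the off-diagonal part we use~\eqref{eq:decouple}. Let $X'$ be an independent copy of $X$, and let $\Psi'$ be built from $X'$. Let $S'$ have zero diagonal and entries $G_{ij}(X_i-X'_j)$ elsewhere. It suffices to bound $S'$, $S'\Psi'$ and $\Psi^*S'\Psi'$.

By~\eqref{eq:sums}, $\sup|G_{ij}|\le Cmb$ and $\sum_i\norm{G_{ij}}_{L^2}^2\le Cm^2b$. The scalar case of Lemma~\ref{lem:rud}(b) shows that every row and column of $S'$ has norm $\prec m\sqrt b$.

Let $S''$ be $S'$ with diagonal entries $G_{ii}(X_i-X_i')$, so that $\norm{S''-S'}\le Cmb$. Given $X'$, the rows of $S''$ are independent, and $\E[S''^*S''\mid X']$ is the Gram matrix of the independent vectors
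\[
\chi_j=\bigl(G_{ij}(\,\cdot-X_j')\bigr)_{i\in[n]}\in L^2(\T^d)^n,\qquad\norm{\chi_j}\le Cm\sqrt b .
\]
The operator $\sum_j\E\chi_j\chi_j^*$ is block diagonal in the Fourier basis. Its block at $z\in Z$ is zero. Its block at $z\notin Z$ is the square of the matrix $(f_z+\mathbf 1\{\sigma_i=\sigma_j\}h_z)_{i,j}$, and this matrix has norm at most $n|f_z|+m|h_z|\le2\tau m$. Apply Lemma~\ref{lem:rud}(b) first to the $\chi_j$ and then to the rows of $S''$. We obtain $\norm{S'}\prec(\tau+\sqrt b)m$.

The functions $G_{ij}$ have no frequency in $Z=-Z$, whereas $\psi_i$ and $\psi'_j$ have only such frequencies. Thus, given $X$, the matrix $S'\Psi'$ is a sum over $j$ of independent centered matrices of rank at most one. Lemma~\ref{lem:rud}(a) gives
\[
\norm{S'\Psi'}\prec m\sqrt b\sqrt\Lambda+\sqrt b\,(\tau+\sqrt b)m\le3\xi m .
\]
Applied to a single row, it shows that each row of $S'\Psi'$ has norm $\prec mb\sqrt\Lambda$. Finally, given $X'$, the matrix $\Psi^*(S'\Psi')$ is a sum over $i$ of independent centered matrices of rank at most one. Hence
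\[
\norm{\Psi^*S'\Psi'}\prec\sqrt b\,\xi m+\sqrt\Lambda\cdot mb\sqrt\Lambda\le2\xi m.\qedhere
\]
\end{proof}

\section{The eigenspace selected by Algorithm 1}\label{sec:eigenspace}

\subsection{Alignment with the communities}

\begin{lemma}\label{lem:align}
Suppose that the hypotheses of Lemma~\ref{lem:det} hold for~\eqref{eq:decomp} with $\lambda_0=\lambda_*$ and $\rho=o(1)$. Suppose also that, apart from the community modes, only $o(k)$ modes have values within $3\rho w$ of $\lambda_*$. If $V$ is formed from the $k-1$ eigenvalues nearest to $\lambda_*+s$, then $\al(V)=1-o(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:det} with $u=2\rho$. By part~(a), the selected eigenvalues lie within $2\rho w$ of $\lambda_*+s$. Let $P$ be the orthogonal projection onto the span in part~(b). Then $\norm{PV}_F^2\ge(1-100\rho^2)(k-1)$. Since $P-UU^T$ is an orthogonal projection of rank $o(k)$, we have $\norm{U^TV}_F^2\ge\norm{PV}_F^2-o(k)$.
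\end{proof}

Write $x_z(k)=|kf_z+h_z-\Delta|=|t_{z,0}-\lambda_*|/m$. Call $\mathcal K\subset\mathbb N$ \emph{$p$-admissible} if, as $k\to\infty$ in $\mathcal K$,
\begin{equation}\label{eq:admissible}
\#\{z:x_z(k)\le k^{1-p}\}=o(k),\qquad
\sum_{z:\,x_z(k)\le g/4}\frac1{x_z(k)+k^{1-p}}=O(k^p\log^2k).
\end{equation}

\begin{lemma}\label{lem:admissible}
Every SGBM of class $p$ satisfying~\eqref{eq:iii} has a $p$-admissible set of density one. For the GBM on the circle, $\mathbb N$ is $p$-admissible for every $p\in(1,2]$.
\end{lemma}

\begin{proof}
Let $N$ be large and $N\le k<2N$. If $x_z(k)\le g/4$, then $|f_z|\ge g/(4N)$. As $\sum|f_z|^p<\infty$, there are only $o(N^p)$ such frequencies.

For each of them, the numbers $kf_z+h_z-\Delta$ form an arithmetic progression in $k$ whose step has absolute value at least $g/(4N)$. Summed over $N\le k<2N$, this frequency therefore contributes $O(N^{2-p})$ to the count in~\eqref{eq:admissible} and $O(N\log N)$ to the sum. So the count has average $o(N)$ over this range of $k$, and the sum has average $O(N^p\log N)$. By Markov's inequality, \eqref{eq:admissible} holds after discarding $o(N)$ integers from each dyadic block.

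For the GBM on the circle, $f_z=\sin(2\pi r_{out}z)/(\pi z)$ for $z\neq0$. Thus $x_z(k)\le g/4$ forces $|z|\le C_0k$ for a constant $C_0$, and the sum in~\eqref{eq:admissible} is $O(k^p)$. If $\sqrt k\le z\le C_0k$ and $x_z(k)\le k^{1-p}$, then
\[
|\sin(2\pi r_{out}z)-\pi\Delta z/k|=o(1)
\]
uniformly in $z$. By Weyl's theorem, or by periodicity if $r_{out}$ is rational, the pairs $(z/k,\,r_{out}z\bmod1)$ with $1\le z\le C_0k$ equidistribute. Their limit is the product of the uniform measure on $[0,C_0]$ and the Haar measure on the closure of $r_{out}\mathbb Z$ in $\T^1$. The closed set $\{(x,y):\sin(2\pi y)=\pi\Delta x\}$ is null for this product, so the count is $o(k)$.
\end{proof}

\begin{proposition}\label{prop:positive}
In the setting of Theorem~\ref{thm:positive}, let $\mathcal K$ be any $p$-admissible set. If $\gamma>\gamma_p$, $k\in\mathcal K$ and $n\ge k^\gamma$, then $\al(V)\to1$.
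\end{proposition}

\begin{proof}
Let $c=1-\gamma_p/\gamma$, so that $k^{\gamma_p}\le n^{1-c}$. Take
\[
\lambda_0=\lambda_*,\qquad s=0,\qquad w=mk^{1-p},\qquad\tau=n^{-c/2},\qquad\rho=n^{-c/10}.
\]
Then $\Lambda=\Delta k^{p-1}$. As $2p-1\le\gamma_p$, we have $\xi^2\le k^{2p-1}/(\tau n)\le n^{-c/2}$, and Lemma~\ref{lem:random} applies. Either $W=0$, or $\gamma_p=1+p$ and $n\Lambda/m^2\le k^{1+p}/n\le n^{-c}$. In both cases,
\[
\norm{\Psi^*\Psi-\Omega}+\frac{\norm R+\norm{R\Psi}+\norm{\Psi^*R\Psi}}m\prec n^{-c/4}.
\]
The identity $x(xI-R)^{-1}=I+R/x+R(xI-R)^{-1}R/x$ now shows that the hypotheses of Lemma~\ref{lem:det} hold a.a.s. The first condition in~\eqref{eq:admissible} allows us to conclude by Lemma~\ref{lem:align}.
\end{proof}

\subsection{Loss of alignment}
For the rest of this section the model is~\eqref{eq:model}. Apart from $t_{0,0}=n/4+\lambda_*$ and the community modes, the nonzero values are $t_{\pm z,0}=na\eta_zz^{-\alpha}$ with $z\ge1$. For $\lambda_0=(1+o(1))\lambda_*$, set
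\[
z_0=(na/\lambda_0)^{1/\alpha}\asymp k^{\theta-1},\qquad w_0=\alpha\lambda_0k/z_0\asymp nk^{1-\theta}.
\]

\begin{lemma}\label{lem:count}
If $0\le y=o(m)$, then
\begin{equation}\label{eq:count}
\#\{z\in\mathbb Z:|t_{z,0}-\lambda_0|\le y\}=(2+o(1))\frac{ky}{w_0}+O(1),
\end{equation}
and these frequencies satisfy $\bigl||z|-z_0\bigr|\le(1+o(1))ky/w_0$. For $p\in(\theta-1,2]$, condition~\eqref{eq:harmonic} holds whenever $\Lambda\le k^{p-1}$, and $\mathbb N$ is $p$-admissible.
\end{lemma}

\begin{proof}
The decreasing function $z\mapsto naz^{-\alpha}$ equals $\lambda_0$ at $z_0$, and its derivative is $-(1+o(1))w_0/k$ for $z=(1+o(1))z_0$. Exactly one of $\eta_{2j-1}$ and $\eta_{2j}$ is positive, and each value occurs at both $z$ and $-z$. This proves the first two claims.

The distinct geometric values within $gm/4$ of $\lambda_0$ are separated by at least a constant times $mk^{1-\theta}$. So the sum in~\eqref{eq:harmonic} is $O(\Lambda+k^{\theta-1}\log k)=O(k^p)$. Finally, \eqref{eq:count} with $y=mk^{1-p}$ gives $O(k^{\theta-p}+1)=o(k)$.
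\end{proof}

The next lemma shows that the noise $W$ translates the spectrum near $\lambda_*$ by the amount $s_*$ defined in~\eqref{eq:shift}.

\begin{lemma}\label{lem:shift}
Let $2<\gamma<\theta$, $n=k^{\gamma+o(1)}$ and $c=\min\{\gamma-2,3-\theta\}$. Take
\[
\lambda_0\in\{\lambda_*-s_*,\lambda_*\},\qquad k^{1-c/10}\le w\le k,\qquad\tau=k^{-c/4},\qquad\rho=k^{-c/25}.
\]
Then a.a.s.\ the decomposition~\eqref{eq:decomp} satisfies the hypotheses of Lemma~\ref{lem:det} with $s=s_*$.
\end{lemma}

\begin{proof}
Put $p=\theta-1+c/5<2$. We have $n/m^2=k/m\le k^{-c+o(1)}$, so $\lambda_0=(1+o(1))\lambda_*$. For large $k$,
\[
8\le\Lambda\le k^{p-1},\qquad\frac{n\Lambda}{m^2}\le\frac kw\le k^{c/10},\qquad
\xi^2\le\frac{k^{p-1}}{\tau w}\le k^{-9c/20}.
\]
Lemmas~\ref{lem:random} and~\ref{lem:count} give
\begin{equation}\label{eq:small}
\norm{\Psi^*\Psi-\Omega}+\frac{\norm R+\norm{S\Psi}+\norm{\Psi^*R\Psi}}m\prec k^{-c/5},\qquad
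\frac{\norm{W\Psi}}m\prec k^{c/20}.
\end{equation}

We next show that $W^2$ is nearly scalar on the range of $\Phi$. This matrix has at most $|Z|+k\le k^2$ columns, by~\eqref{eq:sums}. Their real and imaginary parts span a subspace $\mathcal R\subset\mathbb R^n$ of dimension at most $2k^2$, determined by $X$.

Condition on $X$ and fix a unit vector $v\in\mathcal R$. The linear map $(W_{ij})_{i<j}\mapsto Wv$ has norm at most $\sqrt2$ and rank at most $n$. By~\eqref{eq:hw},
\[
\mathbb P\Bigl(\bigl|v^T(W^2-\E[W^2\mid X])v\bigr|>t\Bigm|X\Bigr)\le2\exp\bigl(-\min\{t^2/n,t\}/C\bigr).
\]
Take a union bound over a $1/4$-net of the unit sphere of $\mathcal R$ with at most $9^{2k^2}$ points. It shows that a.a.s.\ the compression of $W^2-\E[W^2\mid X]$ to $\mathcal R$ has norm $O(k\sqrt n)$.

The matrix $\E[W^2\mid X]$ is diagonal, and its $i$-th entry is
\[
\sum_{j\ne i}F_{out}(X_i-X_j)\bigl(1-F_{out}(X_i-X_j)\bigr)+O(m).
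\]
By Hoeffding's inequality, conditionally on $X_i$, a.a.s.\ all these entries equal $n\nu+O(m+\sqrt{n\log n})$. Hence a.a.s.
\[
\norm{\Psi^*(W^2-n\nu I)\Psi}\le n\Lambda k^{-c/2+o(1)}\le m^2k^{-2c/5+o(1)}.
\]
Expanding $R^2=(S+W)^2$ and using~\eqref{eq:small}, we find that a.a.s.
\begin{equation}\label{eq:second}
\norm{\Psi^*R^2\Psi-n\nu\Omega}\le m^2k^{-3c/20+o(1)}.
\end{equation}

Now let $|x-\lambda_0|\le w$ and $y=x+s_*$. Both $x$ and $y$ equal $\lambda_*+O(k)$. We use the identity
\[
y\Psi^*(yI-R)^{-1}\Psi=\Psi^*\Psi+\frac{\Psi^*R\Psi}y+\frac{\Psi^*R^2\Psi}{y^2}+\frac{(R\Psi)^*R(yI-R)^{-1}(R\Psi)}{y^2}.
\]
By~\eqref{eq:small}, the last term a.a.s.\ has norm at most $k^{-c/10+o(1)}$. By~\eqref{eq:small} and~\eqref{eq:second}, the first three terms equal $(1+n\nu/y^2)\Omega$ up to a smaller error. Since $y/x=1+n\nu/(\lambda_*x)$,
\[
\Bigl\|\Bigl(1+\frac{n\nu}{y^2}-\frac yx\Bigr)\Omega\Bigr\|\le\frac{Cnk\Lambda}{m^3}\le k^{-9c/10+o(1)}.
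\]
These bounds are uniform in $x$. Multiplying by $x/y$ proves~\eqref{eq:key}, because $\rho^2=k^{-2c/25}$. The other two hypotheses follow from~\eqref{eq:small}.
\end{proof}

Since $\tau=o(1)$, every frequency counted in~\eqref{eq:count} belongs to $Z$. We can now identify the selected eigenvectors.

\begin{proposition}\label{prop:negative}
Let $2<\gamma<\theta$ and $n=k^{\gamma+o(1)}$.
\begin{itemize}
\item[(a)] We have $\al(V)\to0$.
\item[(b)] If $\gamma>\theta-\delta_\theta$, there are a deterministic integer $z_1$ and a deterministic symmetric set $Z_1\subset\{z:||z|-z_1|\le k\}$ of size $(1+o(1))k$ with the following property. The matrix $K$ with entries
\[
K_{ij}=\frac1n\sum_{z\in Z_1}e^{2\pi\mathrm iz(X_i-X_j)}
\]
a.a.s.\ satisfies $\norm K\le2$ and $\norm{VV^T-K}_F^2=o(k)$.
\item[(c)] If $\gamma>\theta-\delta_\theta$ and $V$ is selected with the target $\lambda_*+s_*$, then $\al(V)\to1$.
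\end{itemize}
\end{proposition}

\begin{proof}
In (a) and (b) we apply Lemmas~\ref{lem:shift} and~\ref{lem:det} with $\lambda_0=\lambda_*-s_*$ and a width $w=o(k)$. Since $s_*=2\nu k$, the community modes lie outside $[\lambda_0-2w,\lambda_0+2w]$.

For a deterministic $u\in(\rho,1]$, let $Z_1=\{z:|t_{z,0}-\lambda_0|\le(u+\rho)w\}$. Let $\Phi_1$ have columns $\varphi_{z,0}$, $z\in Z_1$, let $P_1$ be the orthogonal projection onto its range, and put $K=\Phi_1\Phi_1^*$. From $\norm{\Psi^*\Psi-\Omega}\le\rho^2$ and~\eqref{eq:near} we get $\norm{\Phi_1^*\Phi_1-I}\le\rho^2$. So $P_1$ has rank $|Z_1|$, and
\begin{equation}\label{eq:KP}
\norm{K-P_1}\le\rho^2,\qquad P_1\preceq2K .
\end{equation}
If at least $k-1$ values satisfy $|t_j-\lambda_0|<(u-\rho)w$, then Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:VP}
\norm{(I-P_1)V}_F^2\le100\rho^2k .
\end{equation}

(a) Take $u=1$ and $w=k^{1-\delta}$ with $\delta=\min\{c/10,(\theta-\gamma)/2\}$. Since $w_0=k^{1-(\theta-\gamma)+o(1)}$, we have $w/w_0\to\infty$, and~\eqref{eq:VP} follows from~\eqref{eq:count}. For $z\ne0$, the entries of $\varphi_{z,0}$ are independent and centered. Hence $\E\norm{\Phi_1^*U}_F^2=|Z_1|(k-1)/n$, which is $o(k)$ because $|Z_1|\le k^2=o(n)$. By~\eqref{eq:KP} and~\eqref{eq:VP}, a.a.s.
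\[
\norm{U^TV}_F\le\norm{P_1U}_F+\norm{(I-P_1)V}_F=o(\sqrt k).
\]

(b) The assumption gives $\theta-\gamma<c/10$, so we may take $w=w_0$. By Lemma~\ref{lem:count}, we can choose $u=1/2+o(1)$ so that~\eqref{eq:VP} holds. Then $|Z_1|=(1+o(1))k$, and $||z|-z_1|\le k$ on $Z_1$ for $z_1=\lfloor z_0\rfloor$. Moreover,
\[
\norm{VV^T-P_1}_F^2=k-1+|Z_1|-2\norm{P_1V}_F^2=o(k).
\]
The matrix $K-P_1$ has rank at most $|Z_1|$, so~\eqref{eq:KP} completes the proof.

(c) Use Lemma~\ref{lem:shift} with $\lambda_0=\lambda_*$ and $w=w_0$. By~\eqref{eq:count}, only $O(\rho k+1)$ geometric values lie within $3\rho w$ of $\lambda_*$. Apply Lemma~\ref{lem:align}.
\end{proof}

\section{Consistency and inconsistency of Algorithm 1}\label{sec:kmeans}

The first lemma is a variant of the usual analysis of $k$-means (see~\cite{LR}), in which $o(k)$ communities may be lost entirely.

\begin{lemma}\label{lem:kmeansgood}
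If $\al(V)\to1$, then the algorithm is weakly consistent.
\end{lemma}

\begin{proof}
The true partition $\mathcal B$ has cost at most $\norm{V-UU^TV}_F^2=o(k)$. So the partition $\mathcal C=\{C_1,\dots,C_k\}$ of any $\epsilon$-output also has cost $o(k)$, and
\[
\norm{(I-P_{\mathcal C})U}_F\le\norm{(I-P_{\mathcal C})V}_F+\norm{(I-VV^T)U}_F=o(\sqrt k).
\]
Put $y_j=\max_i|B_i\cap C_j|/m\le1$. Then
\[
k-o(k)\le\tr(P_{\mathcal C}P_{\mathcal B})=\sum_{i}\sum_{j:\,C_j\ne\emptyset}\frac{|B_i\cap C_j|^2}{m|C_j|}\le\sum_{j=1}^ky_j .
\]
Match each cluster with $y_j>1/2$ to a community attaining the maximum. These communities are distinct. The matching classifies at least $m\sum_j(2y_j-1)=n-o(n)$ vertices correctly.
\end{proof}

Small alignment alone does not show that $k$-means fails, because a weak signal in many coordinates might still determine the best partition. The next lemma excludes this when the embedding has a competing structure of its own. We write $K[B]$ for the principal submatrix indexed by $B$.

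\begin{lemma}\label{lem:kmeansbad}
Let $k,m\to\infty$, and let $K$ be a real positive semidefinite $n\times n$ matrix such that:
\begin{itemize}
\item[(i)] $\norm K\le2$ and $\sum_{i=1}^k\norm{K[B_i]}^{1/2}=o(k)$;
\item[(ii)] $[n]$ can be split into at most $400k$ cells so that $K_{ij}\ge1/(2m)$ whenever $i$ and $j$ lie in the same cell.
\end{itemize}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for large $k$ and $m$. If a partition $\mathcal C$ into at most $k$ parts has loss at most $1-\delta$, then some partition $\mathcal C'$ into at most $k$ parts satisfies $\tr(P_{\mathcal C'}K)\ge\tr(P_{\mathcal C}K)+c_\delta k$.
\end{lemma}

\begin{proof}
Write $\langle x,y\rangle_K=x^TKy$. A nonempty part $C$ contributes $\norm{\mathbf 1_C}_K^2/|C|\in[0,2]$ to $\tr(P_{\mathcal C}K)$.

Number the parts so that $\sum_i|C_i\cap B_i|\ge\delta n$. At least $\delta k/2$ indices have $|C_i\cap B_i|\ge\delta m/2$, and at most $\delta k/4$ have $|C_i|>4m/\delta$. So the set
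\[
J=\{i:|C_i\cap B_i|\ge\delta m/2,\ |C_i|\le4m/\delta\}
\]
has at least $\delta k/4$ elements.

Remove the vertices of $L=\bigcup_{i\in J}(C_i\cap B_i)$ from their clusters, leaving $D_i=C_i\setminus B_i$ for $i\in J$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:remove}
\norm{\mathbf 1_{D_i}}_K^2\ge\norm{\mathbf 1_{C_i}}_K^2-2\norm{\mathbf 1_{C_i}}_K\norm{\mathbf 1_{C_i\cap B_i}}_K
\ge\norm{\mathbf 1_{C_i}}_K^2-3|C_i|\,\norm{K[B_i]}^{1/2}.
\end{equation}

Let $r=\lfloor\delta^2m/10^4\rfloor$. Since $|L|\ge\delta^2n/8$, the set $L$ contains at least $|L|/r-400k\ge k$ disjoint sets of size $r$, each inside one cell. Choose $|J|$ of them, with union $Q$. Assign them to the indices in $J$ by a uniformly random bijection, and call $Q_i$ the set assigned to $i$. By~(ii),
\begin{equation}\label{eq:gain}
\sum_{i\in J}\frac{\norm{\mathbf 1_{Q_i}}_K^2}{|C_i|}\ge\frac{\delta k}4\cdot\frac{r^2}{2m}\cdot\frac\delta{4m}\ge2c_\delta k
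\end{equation}
for a constant $c_\delta>0$. As $|C_i|\ge r$, the cross terms satisfy
\[
\Bigl|\E\sum_{i\in J}\frac{\langle\mathbf 1_{D_i},\mathbf 1_{Q_i}\rangle_K}{|C_i|}\Bigr|
=\frac1{|J|}\Bigl|\Bigl\langle\sum_{i\in J}\frac{\mathbf 1_{D_i}}{|C_i|},\mathbf 1_Q\Bigr\rangle_K\Bigr|
\le\frac2{|J|}\sqrt{\frac{|J|}r}\sqrt{|J|r}=2 .
\]
Fix a bijection for which the sum of these terms is at least $-2$.

Put $C_i'=D_i\cup Q_i$ for $i\in J$, and keep the other clusters. We have $|C_i'|\le|C_i|$. By~(i), \eqref{eq:remove} and~\eqref{eq:gain}, the sum of the contributions increases by at least $2c_\delta k-o(k)$. Finally, add all of $L\setminus Q$ to a single cluster. This lowers the sum by at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Combine Lemma~\ref{lem:admissible}, Proposition~\ref{prop:positive} and Lemma~\ref{lem:kmeansgood}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gbm}]
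The Fourier coefficients of the indicator of a cube are $O(\prod_{j=1}^d(1+|z_j|)^{-1})$, so the GBM is of class $p$ for every $p\in(1,2]$. It satisfies~\eqref{eq:iii} because $F_{in}\ge F_{out}$. Choose $p$ with $2p-1<\gamma$ and argue as above. For $d=1$, use the second assertion of Lemma~\ref{lem:admissible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
For~(a), choose $p\in(\theta-1,2]$ and $\gamma'$ with $1+p<\gamma'<\gamma$. Apply Lemma~\ref{lem:count}, Proposition~\ref{prop:positive} with exponent $\gamma'$, and Lemma~\ref{lem:kmeansgood}. Part~(b) is Proposition~\ref{prop:negative}(a). Part~(d) follows from Proposition~\ref{prop:negative}(c) and Lemma~\ref{lem:kmeansgood}.

For~(c), we check that the matrix $K$ of Proposition~\ref{prop:negative}(b) a.a.s.\ satisfies the hypotheses of Lemma~\ref{lem:kmeansbad}. It is real because $Z_1$ is symmetric. By orthogonality of characters,
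\[
\E\norm{K[B_i]}_F^2=\frac{m|Z_1|^2+m(m-1)|Z_1|}{n^2}=O\Bigl(\frac1m+\frac1k\Bigr).
\]
Jensen's and Markov's inequalities give~(i).

For~(ii), divide the circle into $20k$ equal arcs, and separately into $20$ equal arcs. The cell of a vertex $i$ records the short arc containing $X_i$ and the long arc containing $z_1X_i$. If $i$ and $j$ share a cell and $z\in Z_1$, then $z(X_i-X_j)$ is within $1/10$ of an integer. Therefore $K_{ij}\ge\cos(\pi/5)|Z_1|/n\ge1/(2m)$.

Uniformly over partitions into at most $k$ parts,
\[
|\tr(P_{\mathcal C}VV^T)-\tr(P_{\mathcal C}K)|\le\sqrt k\,\norm{VV^T-K}_F=o(k).
\]
By~\eqref{eq:cost} and Lemma~\ref{lem:kmeansbad}, the cost of any partition with loss at most $1-\delta$ exceeds the minimum by at least $c_\delta k/2$. The minimum is less than $k$. So no such partition is an $\epsilon$-output when $\epsilon<c_\delta/2$.
\end{proof}

\section{Final remarks}\label{sec:final}

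For fixed $k$, the guarantee of~\cite{AAHMS} does not depend on how fast the Fourier coefficients decay. For growing $k$, this decay governs the worst-case range of the algorithm, and every threshold exponent strictly between $1/3$ and $1/2$ occurs. Our lower bound concerns Algorithm~1 with its prescribed target. It is not an information-theoretic bound, as Theorem~\ref{thm:negative}(d) shows. The following questions remain open.
\begin{enumerate}
\item Is $1/3$ still the worst-case exponent if the target may be chosen freely?
\item Is the exponent $2p-1$ optimal for connectivity functions with values in $\{0,1\}$?
\item Does exact $k$-means fail on the whole range of Theorem~\ref{thm:negative}(b)?
\item Our positive results give weak consistency. For which $k$ does the majority vote of~\cite{AAHMS} still lead to exact recovery?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AAHMS} L.~E. Allem, K.~Avrachenkov, C.~Hoppen, H.~Manjunath and L.~S. Sibemberg, \emph{Multi-community spectral clustering for geometric graphs}, arXiv:2508.00893 (2025).

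\bibitem{ABD} K.~Avrachenkov, A.~Bobu and M.~Dreveton, \emph{Higher-order spectral clustering for geometric graphs}, J. Fourier Anal. Appl. \textbf{27} (2021), article 22.

\bibitem{ASV} K.~Avrachenkov, L.~S. Sibemberg and A.~Van Werde, \emph{Spectral graph clustering with inhomogeneous latent geometry}, arXiv:2608.11321 (2026).

\bibitem{BN} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. \textbf{227} (2011), 494--521.

\bibitem{Bor} C.~Bordenave, \emph{Eigenvalues of Euclidean random matrices}, Random Structures Algorithms \textbf{33} (2008), 515--532.

\bibitem{PG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{FK} Z.~F\"uredi and J.~Koml\'os, \emph{The eigenvalues of random symmetric matrices}, Combinatorica \textbf{1} (1981), 233--241.

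\bibitem{GMPS} S.~Galhotra, A.~Mazumdar, S.~Pal and B.~Saha, \emph{The geometric block model}, Proc. AAAI Conference on Artificial Intelligence \textbf{32} (2018).

\bibitem{JW} M.~Jirak and M.~Wahl, \emph{Perturbation bounds for eigenspaces under a relative gap condition}, Proc. Amer. Math. Soc. \textbf{148} (2020), 479--494.

\bibitem{KRM} C.~Kaushik, J.~Romberg and V.~Muthukumar, \emph{A general technique for approximating high-dimensional empirical kernel matrices}, preprint (2025).

\bibitem{KG} V.~Koltchinskii and E.~Gin\'e, \emph{Random matrix approximation of spectra of integral operators}, Bernoulli \textbf{6} (2000), 113--167.

\bibitem{LR} J.~Lei and A.~Rinaldo, \emph{Consistency of spectral clustering in stochastic block models}, Ann. Statist. \textbf{43} (2015), 215--237.

\bibitem{RCY} K.~Rohe, S.~Chatterjee and B.~Yu, \emph{Spectral clustering and the high-dimensional stochastic blockmodel}, Ann. Statist. \textbf{39} (2011), 1878--1915.

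\bibitem{Rud} M.~Rudelson, \emph{Random vectors in the isotropic position}, J. Funct. Anal. \textbf{164} (1999), 60--72.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013), no.~82.

\bibitem{Rudin} W.~Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.

\bibitem{Tropp} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. \textbf{8} (2015), 1--230.

\end{thebibliography}

\appendix
\section{Auxiliary Results}

We use three published inequalities. For a random matrix or scalar $Y$ and $r\ge1$, write $\norm Y_{(r)}=(\E\norm Y^r)^{1/r}$.

\emph{Matrix Khintchine inequality.} Let $Y_i$ be finitely many fixed matrices with at most $n$ rows and columns, where $n\ge2$, and let $\pi_i$ be independent uniform signs. Integrating the tail bound of~\cite[Theorem 4.1.1]{Tropp} gives
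\begin{equation}\label{eq:nck}
\Bigl\|\sum_i\pi_iY_i\Bigr\|_{(r)}\le C_r\sqrt{\log n}\,\max\Bigl\{\Bigl\|\sum_iY_iY_i^*\Bigr\|,\Bigl\|\sum_iY_i^*Y_i\Bigr\|\Bigr\}^{1/2}.
\end{equation}

\emph{Decoupling}~\cite[Theorem 3.1.1]{PG}. Let $X_1,\dots,X_n$ be independent, let $X'$ be an independent copy, and let $Y_{ij}$ be bounded measurable matrix-valued functions. Then, with an absolute constant $C$,
\begin{equation}\label{eq:decouple}
\Bigl\|\sum_{i\ne j}Y_{ij}(X_i,X_j)\Bigr\|_{(r)}\le C\Bigl\|\sum_{i\ne j}Y_{ij}(X_i,X'_j)\Bigr\|_{(r)}.
\end{equation}

\emph{Hanson--Wright inequality}~\cite[Theorem 1.1]{RV}. Let $\zeta$ have independent centered coordinates in $[-1,1]$, and let $M$ be a fixed real matrix. Then, with an absolute constant $C$,
\begin{equation}\label{eq:hw}
\mathbb P\bigl(|\zeta^TM\zeta-\E\zeta^TM\zeta|>t\bigr)\le2\exp\Bigl(-\frac1C\min\Bigl\{\frac{t^2}{\norm M_F^2},\frac t{\norm M}\Bigr\}\Bigr).
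\end{equation}

The following is the form of Rudelson's argument~\cite{Rud} used in Section~\ref{sec:spectrum}.

\begin{lemma}\label{lem:rud}
Let $(x_i,y_i)$, $i\in[n]$, be bounded random pairs of vectors in separable Hilbert spaces, independent conditionally on a $\sigma$-field $\mathcal F$. Let $M$ and $N$ be the operators with columns $x_i$ and $y_i$. Suppose that $\norm{x_i}\prec a_1$ and $\norm{y_i}\prec a_2$, uniformly in $i$.
\begin{itemize}
\item[(a)] If $\norm M\prec L_1$ and $\norm N\prec L_2$, then $\norm{MN^*-\E[MN^*\mid\mathcal F]}\prec a_1L_2+a_2L_1$.
\item[(b)] If $\norm{\E[MM^*\mid\mathcal F]}\prec L^2$, then $\norm M\prec L+a_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Symmetrize the sum $MN^*=\sum_ix_iy_i^*$ conditionally on $\mathcal F$. For fixed vectors, apply~\eqref{eq:nck} between the spans of the $y_i$ and of the $x_i$, which have dimension at most $n$. This gives
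\[
\norm{MN^*-\E[MN^*\mid\mathcal F]}_{(r)}\le2C_r\sqrt{\log n}\,\Bigl\|\norm M\max_i\norm{y_i}+\norm N\max_i\norm{x_i}\Bigr\|_{(r)},
\]
and~(a) follows from H\"older's inequality. For~(b), take $N=M$ and $u=\norm M_{(2r)}<\infty$. The same bound gives $u^2=O\bigl(n^\delta(L^2+a_1u)\bigr)$ for every $\delta>0$. Hence $u=O\bigl(n^\delta(L+a_1)\bigr)$.
\end{proof}

\end{document}
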